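# The Square-Root Gain of Graph-Aware Pooling for Locally Clustered Infections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Infections that spread over a contact graph form a few connected clusters. The graph can be used by the decoder, and it can also be used to design the pools. In this work, we ask how many tests the second use saves once the first is fully exploited. We consider non-adaptive designs that identify every set of $K$ infected individuals with at most $k$ clusters, and we compare the best design with the best design whose distribution is invariant under relabeling. We prove that the largest possible ratio is $\min\{\sqrt K,K/k\}$ up to logarithmic factors. It is attained by a tree of maximum degree three, whereas on vertex-transitive graphs the ratio is polylogarithmic. For one cluster, we determine all pairs of exponents that the two numbers of tests can have. The proof determines the optimal number of tests on every connected graph, up to logarithmic factors, through an efficiently computable parameter that measures quadratic growth of balls. The previous general bounds were a factor $K$ apart. Our near-optimal design pools individuals who are far apart. In contrast, optimal transport pooling requires $\Omega(K^2)$ tests, for every choice of its parameters, on a graph where $\mathcal O(K^{3/2}\log K)$ tests suffice.

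**Index Terms**—Non-adaptive group testing, localized infection clustering, zero-error recovery, exchangeable designs, disjunct matrices.

## I. Introduction

Group testing, introduced by Dorfman [1], screens a population by testing pools of samples. A pool is positive exactly when it contains an infected sample. In the non-adaptive setting, the pools are fixed in advance and can be tested in parallel.

When nothing is known about the $K$ infected individuals among $n$, a random design recovers any fixed infected set with $\mathcal O(K\log n)$ tests [2]. A design that works for all infected sets is more expensive. Disjunct matrices achieve this with $\mathcal O(K^2\log n)$ tests [3], [4], and the quadratic dependence on $K$ is necessary for large $n$ [5].

Recently, Li, Chai, and Zhang [6] studied infections that spread from $k$ sources over a known contact graph. The infected set then belongs to the family $\mathcal F_{K,k}$ of $K$-sets with at most $k$ connected components. They used the graph twice: in a total variation decoder, and in an optimal transport design that pools nearby individuals. Their recovery guarantees, however, are for Bernoulli pools, which ignore the graph. Lau et al. [7] also used structured priors in decoding while keeping Bernoulli pools.

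Several works have treated zero-error recovery with structure. For an arbitrary family $\mathcal F$ of $K$-sets, Gonen et al. [8] showed that the optimal number of tests lies between $\log_2|\mathcal F|$ and $\mathcal O(K\log|\mathcal F|)$, and that computing it is NP-hard. They and De Bonis [9] obtained better bounds when the candidate sets differ in many elements, but members of $\mathcal F_{K,k}$ can differ by a single exchange. Colbourn [10] and Müller and Jimbo [11] studied consecutive positives, which form one cluster on a path. Nikolopoulos et al. [12] designed pools for known communities. Idalino and Moura [13] combined hypergraph colorings with cover-free families, and Parida and Moura [14] studied infections contained in one edge of a graph. In graph-constrained group testing [15], the graph restricts the pools, whereas here the pools are arbitrary.

In our work, we ask the following question: *if the decoder already makes the best use of the contact graph, how much is gained by making the pools depend on it?* The results above do not answer this question, because they leave a factor $K$ undetermined on a general graph.

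Our contributions are as follows:

- We introduce a graph parameter $\Lambda$ and construct, in polynomial time, a design with $\mathcal O(\Lambda L\log n)$ tests, where $L=\log_2(2K/k)$. We prove that every design needs $\Omega(\Lambda/L)$ tests. Neither bound requires a degree assumption.
- We show that one cluster in the $K\times K$ grid requires $\Omega(K^2)$ tests, although the counting bound is $\mathcal O(K)$.
- We prove that the largest gain of graph-aware pooling is $\min\{\sqrt K,K/k\}$ up to logarithmic factors. For $k=1$, the numbers of tests with and without graph-aware pooling can be $K^{\alpha+o(1)}$ and $K^{\beta+o(1)}$ on graphs of polynomial size exactly when $1\le\alpha\le\beta\le\min\{2\alpha-1,2\}$.
- We exhibit a graph with nearly maximal gain on which the optimal transport design of [6] is, up to a constant, no better than individual testing.

*Notations:* Calligraphic letters denote sets, and $d$ is the graph distance. Balls are open: $\mathcal B(v,r)=\{u:d(u,v)<r\}$ and $\mathcal B(\mathcal S,r)=\bigcup_{v\in\mathcal S}\mathcal B(v,r)$. A set is *$r$-separated* if its distinct vertices are at distance at least $r$. We write $c(\mathcal S)$ for the number of components induced by $\mathcal S$. Implied constants are absolute unless stated otherwise.

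## II. Problem Formulation

### A. Network and Infection Model

The contact graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $n$ vertices. We assume throughout that $1\le k\le K$, $K\ge2$ and $n\ge3K$. As in [6], the infected set belongs to
$$\mathcal F_{K,k}=\{\mathcal I\subseteq\mathcal V:\ |\mathcal I|=K,\ c(\mathcal I)\le k\}.$$

### B. Group Testing Model

The rows of a matrix $M\in\{0,1\}^{m\times n}$ define $m$ pools, and the tests are noiseless. We call $M$ *identifying* if distinct members of $\mathcal F_{K,k}$ produce distinct outcomes. Equivalently, some decoder that knows $\mathcal G$ always succeeds.

We call $M$ *isolating* if, for all $\mathcal I\in\mathcal F_{K,k}$ and $v\in\mathcal V$, some pool contains $v$ and avoids $\mathcal I\setminus\{v\}$. An isolating matrix is identifying, since $\mathcal I$ is then the set of vertices that lie in no negative pool.

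### C. Problem Statement

Let $m^*$ be the least number of rows of an identifying matrix.

A random matrix is *exchangeable* if its distribution is invariant under permutations of the columns. Examples are the Bernoulli, constant column weight and doubly regular designs, and individual testing in random order. Let $m^{\rm ex}$ be the least number of rows of an exchangeable matrix that is identifying with probability at least $1/2$. Its parameters may be tuned to $\mathcal G$. We have $m^*\le m^{\rm ex}\le n$, and our goal is to determine how large the *gain*
$$\Gamma=m^{\rm ex}/m^*$$
can be.

**Remark 1.** We require one matrix to work for all of $\mathcal F_{K,k}$, which is stronger than the small-error criterion of [6]. If each fixed infected set only has to be recovered with probability $1/2$, the corresponding gain is $\mathcal O(\log n)$; see Remark 4.

## III. Separation-Based Pooling Design

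In this section, we construct a design from the observation that a connected set contains few mutually distant vertices.

**Lemma 1.** If $\mathcal C$ is $r$-separated, where $r>0$, and $c(\mathcal S)\le k$, then $|\mathcal C\cap\mathcal S|\le k+2|\mathcal S|/r$.

*Proof.* A component with $s$ vertices has a spanning closed walk of length less than $2s$. If it contains $t\ge2$ vertices of $\mathcal C$, this walk has length at least $tr$. Hence each component contains at most $1+2s/r$ vertices of $\mathcal C$. ∎

Let $\mathcal R=\{1,2,4,\ldots\}\cap[1,K/k]$, so that $|\mathcal R|\le L=\log_2(2K/k)$. For non-empty $\mathcal U\subseteq\mathcal V$, define
$$\phi(\mathcal U)=\min_{v\in\mathcal U,\ r\in\mathcal R}\Big(\frac Kr\Big)^2|\mathcal U\cap\mathcal B(v,r)|,\qquad \Lambda=\max_{\mathcal U\ne\varnothing}\min\{|\mathcal U|,\phi(\mathcal U)\}.\tag{1}$$
Thus $\Lambda$ is large when some subpopulation grows at least quadratically around each of its members. Taking $r=1$ gives $\phi\le K^2$. Connectivity gives $|\mathcal B(v,r)|\ge r$ for $r\in\mathcal R$, so $\phi(\mathcal V)\ge Kk$. Therefore
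$$\min\{n,Kk\}\le\Lambda\le\min\{n,K^2\}.\tag{2}$$

The next lemma is a multiscale version of smallest-last coloring [16].

**Lemma 2.** In polynomial time, one can compute $\Lambda$ and partition $\mathcal V$ into a remainder of size at most $\Lambda$ and, for each $r\in\mathcal R$, at most $\Lambda r^2/K^2$ classes that are $r$-separated.

*Proof.* Start with $\mathcal U=\mathcal V$. While $\phi(\mathcal U)<|\mathcal U|$, take a pair $(v,r)$ attaining $\phi(\mathcal U)$, assign radius $r$ to $v$, and delete $v$. By (1), the final set has size at most $\Lambda$, and just before each deletion
$$|\mathcal U\cap\mathcal B(v,r)|\le\Lambda r^2/K^2.$$
Color the vertices of radius $r$ greedily in reverse order of deletion. When $v$ is colored, at most $\lfloor\Lambda r^2/K^2\rfloor-1$ colored vertices lie in $\mathcal B(v,r)$. This gives the required classes.

Finally, $\Lambda$ is the largest value of $\min\{|\mathcal U|,\phi(\mathcal U)\}$ encountered. To see this, fix a maximizer in (1). The value is at least $\Lambda$ just before its first vertex is deleted, or at termination if none is deleted. ∎

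A matrix is *$t$-disjunct* if, for each column and any set of at most $t$ other columns, some row contains the former and none of the latter. For $N\ge2$ columns, such a matrix with $\mathcal O(t^2\log N)$ rows can be constructed in deterministic polynomial time [4]. We apply one to each class. A single-scale construction of this kind, for disjoint communities, appears in [13].

**Theorem 1 (Sufficient Condition for Exact Recovery).** An isolating matrix with $\mathcal O(\Lambda L\log n)$ rows can be constructed in deterministic polynomial time.

*Proof.* Test the remainder in Lemma 2 individually. By Lemma 1, a class of radius $r$ contains at most $k+2K/r\le3K/r$ infected vertices. Test each such class separately with a $\lceil3K/r\rceil$-disjunct matrix. The resulting matrix is isolating. The classes of radius $r$ use
$$\frac{\Lambda r^2}{K^2}\cdot\mathcal O\Big(\frac{K^2}{r^2}\log n\Big)=\mathcal O(\Lambda\log n)$$
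tests, and there are at most $L$ radii. ∎

**Remark 2.** With an isolating matrix, the noiseless convex decoder of [6] has only one feasible point. The negative pools force all uninfected coordinates to zero. Each infected coordinate is then forced to one by a pool in which it is the only infection.

## IV. Lower Bound for Exact Recovery

In this section, we show that Theorem 1 is optimal up to logarithmic factors on every graph. Fix a matrix with $m$ rows. We say that $\mathcal S$ *masks* $v$ if $v\notin\mathcal S$, the vertex $v$ has a neighbor in $\mathcal S$, and every pool containing $v$ meets $\mathcal S$.

**Lemma 3.** Let $\mathcal W$ be a connected $K$-set, let $o\in\mathcal W$, and let $\mathcal X\subseteq\mathcal V\setminus\mathcal W$ be linearly ordered with $|\mathcal X|>K/2$. Suppose that each $v\in\mathcal X$ is masked by a set $\mathcal S_v$ that contains no later element of $\mathcal X$ and satisfies
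$$o\in\mathcal S_v,\qquad|\mathcal S_v|\le K/2,\qquad c(\mathcal S_v)\le(k+1)/2.$$
Then the matrix is not identifying.

*Proof.* Let $v'$ be the last element of $\mathcal X$. Since $|\mathcal X\cap\mathcal S_{v'}|\le K/2-1$, there is a vertex $v\in\mathcal X\setminus(\mathcal S_{v'}\cup\{v'\})$. The set $\mathcal S=\mathcal S_v\cup\mathcal S_{v'}$ masks both $v$ and $v'$. Its two parts share $o$, so $|\mathcal S|\le K-1$ and $c(\mathcal S)\le k$.

Add vertices of $\mathcal W$, each adjacent to the current set, until $|\mathcal S|=K-1$. Then $\mathcal S\cup\{v\}$ and $\mathcal S\cup\{v'\}$ belong to $\mathcal F_{K,k}$, and both produce the same outcomes as $\mathcal S$. ∎

To find masking sets, take $\mathcal Y\subseteq\mathcal V$ and an injection $\tau:\mathcal Y\to\{1,\ldots,2|\mathcal Y|\}$. For each pool $\mathcal T$, order $\mathcal T\cap\mathcal Y$ by $\tau$. If $u$ immediately precedes $v$, we call $u$ the *partner* of $v$ in $\mathcal T$ and $\tau(v)-\tau(u)$ its *gap*. A vertex $v\in\mathcal Y$ is *good* if it has a partner in every pool containing it and its gaps sum to at most $8m$.

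**Lemma 4.** At least $3|\mathcal Y|/4-m$ vertices are good.

*Proof.* At most $m$ vertices are first in some pool. The gaps in one pool sum to at most $2|\mathcal Y|$, so all gaps sum to at most $2m|\mathcal Y|$. Hence at most $|\mathcal Y|/4$ vertices have gaps summing to more than $8m$. ∎

We first apply these lemmas to the grid, where no logarithm is lost.

**Proposition 1.** If $K\ge72$ and $\mathcal G$ contains the $K\times K$ grid as a subgraph, then $m^*>\lfloor K/8\rfloor^2/8$.

*Proof.* Write the grid as $\{0,\ldots,K-1\}^2$, put $s=\lfloor K/8\rfloor$, and suppose that $m\le s^2/8$. Take $\mathcal Y=\{1,\ldots,s\}^2$ and $\tau(x,y)=(y-1)s+x$. Let $\mathcal W$ be the column $x=0$, and let $o=(0,0)$. The set $\mathcal X$ of good vertices has size more than $s^2/2>K/2$.

For $v=(x,y)\in\mathcal X$, let $\mathcal S_v$ contain
$$\{0\}\times\{0,\ldots,y\},\qquad\{1,\ldots,s\}\times\{y-1\},\qquad\{1,\ldots,x-1\}\times\{y\}.$$
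Join each partner not yet included to row $y-1$ by a vertical path. A partner with gap $g$ adds at most $g/s$ vertices. Thus $\mathcal S_v$ is connected and has at most $3s+8m/s\le K/2$ vertices. It masks $v$ and contains no later vertex of $\mathcal Y$, so Lemma 3 applies. ∎

**Remark 3.** For bounded degree, $\log|\mathcal F_{K,k}|=\mathcal O(K+k\log n)$, with a constant depending on the degree [6]. For one cluster in the $K\times K$ grid, the counting bound is therefore $\mathcal O(K)$. Nevertheless, Proposition 1 shows that individual testing is optimal there up to a constant.

**Theorem 2 (Necessary Condition for Exact Recovery).** On every connected graph,
$$m^*\ge2^{-45}\Lambda/L.$$

The proof has three steps. We first organize a maximizer of (1) into nested cells and order the vertices by a tour of the cells. Quadratic growth then implies that the partners of a good vertex occupy $\mathcal O(1+(K/r)\sqrt{m/\Lambda})$ cells of radius about $r$. Finally, we join the partners through the centers of these cells, along paths that most vertices do not lie on. The details are in Appendix A.

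## V. The Gain of Graph-Aware Pooling

In this section, we bound $\Gamma$ on every graph and show that the bound is attained.

### A. Performance Analysis of Bernoulli Pooling

We use Bernoulli pools that are sparse enough to avoid a whole neighborhood of the infected set. Such a neighborhood is described by a few centers, which makes the union bound cheap.

**Lemma 5.** Let $\rho>0$ and $t,N\ge1$. Suppose that every $\mathcal I\in\mathcal F_{K,k}$ lies in some $\mathcal B(\mathcal P,\rho)$ with $|\mathcal P|\le t$ and $|\mathcal B(\mathcal P,\rho)|\le N$. Then a Bernoulli matrix with $p=1/(N+1)$ is isolating with probability at least $1-\delta$, provided that
$$m\ge e(N+1)\big((t+1)\ln n+\ln(1/\delta)\big).$$

*Proof.* Fix such a set $\mathcal P$ and a vertex $v$. A pool contains $v$ and avoids $\mathcal B(\mathcal P,\rho)\setminus\{v\}$ with probability at least $p(1-p)^N\ge1/(e(N+1))$. Take a union bound over at most $n^{t+1}$ pairs $(\mathcal P,v)$. ∎

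**Theorem 3 (Upper Bound on the Gain).** On every connected graph,
$$m^{\rm ex}=\mathcal O\big(\min\{\Lambda^2/K,\ K^2\}\log n\big),\tag{3}$$
$$\Gamma=\mathcal O\big(\min\{\sqrt K,\ K/k\}\,L\log n\big).\tag{4}$$
Moreover, suppose that for each $r\in\mathcal R$ the sizes of the balls of radius $r$ differ by a factor of at most $\kappa$. Then $\Gamma=\mathcal O(\kappa L\log n)$. This applies with $\kappa=1$ to vertex-transitive graphs.

*Proof.* If $\Lambda=n$, then $K\le\Lambda\le K^2$ and individual testing gives $m^{\rm ex}\le\Lambda$. All claims then follow from Theorem 2. We may therefore assume that $\Lambda<n$, so that $\Lambda\ge Kk$ by (2).

Put $\rho=K^2/(32\Lambda)$, fix $\mathcal I\in\mathcal F_{K,k}$, and let $\mathcal H=\mathcal B(\mathcal I,\rho)$. We bound $|\mathcal H|$ using the partition in Lemma 2. Let $\mathcal C$ be a class of radius $r$.

If $r\ge4\rho$, map each vertex of $\mathcal C\cap\mathcal H$ to a nearest vertex of $\mathcal I$. The images are distinct and $(r/2)$-separated, so Lemma 1 gives $|\mathcal C\cap\mathcal H|\le5K/r$. If $r<4\rho$, then $c(\mathcal H)\le k$ and Lemma 1 give $|\mathcal C\cap\mathcal H|\le K/r+2|\mathcal H|/r$. Summing over the partition yields
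$$|\mathcal H|\le\Lambda+\sum_{r\in\mathcal R}\frac{5\Lambda r}{K}+\sum_{r\in\mathcal R,\ r<4\rho}\frac{2\Lambda r}{K^2}|\mathcal H|\le11\Lambda+\frac{|\mathcal H|}2.$$
Hence $|\mathcal H|\le22\Lambda$.

A maximal $\rho$-separated subset $\mathcal P\subseteq\mathcal I$ satisfies $\mathcal I\subseteq\mathcal B(\mathcal P,\rho)\subseteq\mathcal H$ and $|\mathcal P|\le k+2K/\rho\le65\Lambda/K$. Lemma 5 now gives the first bound in (3). The second follows by taking $\rho=1$, $\mathcal P=\mathcal I$ and $t=N=K$.

Dividing (3) by the bound of Theorem 2 gives
$$\Gamma=\mathcal O\big(\min\{\Lambda/K,\ K^2/\Lambda\}\,L\log n\big).$$
The minimum is at most the geometric mean $\sqrt K$, and it is at most $K/k$ because $\Lambda\ge Kk$. This proves (4).

For the last claim, $\Lambda<n$ implies $\phi(\mathcal V)\le\Lambda$. Hence, for some $r\in\mathcal R$, every ball of radius $r$ has size at most $\kappa\Lambda r^2/K^2$. Apply Lemma 5 with $\rho=r$, $t=3K/r$ and $N=3\kappa\Lambda r/K$, again using maximal separated subsets. This gives $m^{\rm ex}=\mathcal O(\kappa\Lambda\log n)$. ∎

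### B. Graphs with the Largest Gain

Let $8\le a\le K$. Take $a$ disjoint paths $(x,0),\ldots,(x,K-1)$, for $1\le x\le a$, and call them *legs*. The *comb* is obtained by joining $(x,0)$ to $(x+1,0)$ for each $x<a$. The *spider* is obtained instead by adding one vertex $o$ adjacent to every $(x,0)$.

A *transport design* is a random matrix with independent entries whose probabilities have equal column sums and have the form
$$P_{i,j}=\mu_i\nu_j\exp\big(-d(c_i,j)/\varepsilon\big)\le1.\tag{5}$$
Here $\varepsilon,\mu_i,\nu_j>0$, and the representatives $c_i\in\mathcal V$ are arbitrary. This class contains the optimal transport design of [6].

**Theorem 4 (Combs and Spiders).** For every $k$, the following statements hold:

1. On the comb and on the spider, $m^*=\mathcal O\big((K\sqrt a+Kk)\log K\big)$.
2. On any connected graph containing the comb or the spider, an exchangeable matrix with $m$ rows is identifying with probability at most $100m/(aK)$.
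3. On the spider, a transport design with $m$ rows is identifying with probability at most $512m/(aK)$.

The proof is given in Appendix B. Taking $a=K$ yields
$$\Gamma=\Omega\big(\min\{\sqrt K,K/k\}/\log K\big)$$
on a tree of maximum degree three with $K^2$ vertices. Thus (4) is tight up to logarithmic factors for every $k$. For $k=1$, part 3 shows that transport designs need $\Omega(K^2)$ tests on a graph where $\mathcal O(K^{3/2}\log K)$ suffice.

### C. The Attainable Exponents

**Theorem 5 (Exponent Region).** Let $k=1$ and $K\to\infty$. There is a sequence of graphs, with $n$ polynomial in $K$, such that $m^*=K^{\alpha+o(1)}$ and $m^{\rm ex}=K^{\beta+o(1)}$ if and only if
$$1\le\alpha\le\beta\le\min\{2\alpha-1,\ 2\}.$$

*Proof.* Theorems 1 and 2 give $\Lambda=K^{\alpha+o(1)}$. Necessity then follows from (2), (3) and $m^*\le m^{\rm ex}$.

For sufficiency, take the comb with $a=\max\{8,\lfloor K^{\beta-1}\rfloor\}$ and attach $\lfloor K^\alpha\rfloor$ new leaves to one vertex. Then $n=\Theta(K^\beta)$, so part 2 of Theorem 4 and individual testing give $m^{\rm ex}=\Theta(K^\beta)$.

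Taking the new leaves as $\mathcal U$ in (1) gives $\Lambda\ge\lfloor K^\alpha\rfloor/4$, so $m^*\ge K^{\alpha-o(1)}$. For the upper bound, test the new leaves individually and use the design from part 1 of Theorem 4 on the comb. That design remains valid because it relies only on distances, which are unchanged. The total is $\mathcal O(K^\alpha+K^{(\beta+1)/2}\log K)=K^{\alpha+o(1)}$. ∎

Table I lists some cases. On the path, $\Lambda=\Theta(K)$ by (1) and (2). The lower bound on $m^*$ for combs and spiders follows from part 2 of Theorem 4, together with (3) and Theorem 2.

**Table I.** Numbers of tests for one cluster, up to factors polylogarithmic in $n$.

| Contact graph | $m^*$ | $m^{\rm ex}$ | Gain |
|---|---|---|---|
| Path | $K$ | $K$ | $1$ |
| Comb or spider with $a$ legs | $K\sqrt a$ | $Ka$ | $\sqrt a$ |
| $K\times K$ grid | $K^2$ | $K^2$ | $1$ |
| Any graph with $\lvert\mathcal B(v,r)\rvert=\Omega(r^2)$ for all $v$ and $r\le K$ | $K^2$ | $K^2$ | $1$ |

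## VI. Conclusion

In this paper, we separated the value of the contact graph for pooling from its value for decoding. For zero-error recovery, the largest gain from graph-aware pooling is $\min\{\sqrt K,K/k\}$ up to logarithmic factors, and a polynomial gain requires balls of very different sizes. The optimal number of tests is governed on every graph by the parameter $\Lambda$ and is nearly attained by pooling distant individuals. Our bounds on $m^*$ differ by a factor $\mathcal O(L^2\log n)$, and we have not optimized the constants. Removing these logarithmic factors remains open.

## Appendix A: Proof of Theorem 2

We first record two estimates for a good vertex $v$. For integers $b,j\ge1$, the $j$-th *window* of length $b$ is
$$\{\tau(v)-jb,\ldots,\tau(v)-(j-1)b-1\}.$$
A partner with gap $g$ lies in window $\lceil g/b\rceil$. Call a window *active* if it is the first window or contains a partner, and let $q(b)$ count the active windows. For every $\eta>0$,
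$$q(b)\le1+4\sqrt{m/b},\qquad q(b)\le1+\eta+\#\{\text{gaps }g>\eta b\}.\tag{6}$$
For the first bound, the active windows after the first supply gaps exceeding $b,2b,\ldots,(q(b)-1)b$, so $b(q(b)-1)^2/2\le8m$. For the second, gaps of size at most $\eta b$ fall in the first $\lceil\eta\rceil$ windows.

**Lemma 6.** On every connected graph, $m^*\ge2^{-9}\min\{n,Kk\}$.

*Proof.* Take a spanning tree and a vertex $o$ whose removal leaves components of size at most $n/2$. These components can be divided into two groups with at least $K-1$ vertices each. If some component has at least $K-1$ vertices, use it as one group. Otherwise, collect components until their total first reaches $K-1$. In both cases, $n\ge3K$ leaves enough vertices for the other group.

Choose $u_1,\ldots,u_{K-1}$ from one group and $u'_1,\ldots,u'_{K-1}$ from the other, so that every initial segment is connected together with $o$. The sets
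$$\mathcal I_j=\{o,u_1,\ldots,u_j,u'_1,\ldots,u'_{K-1-j}\},\qquad0\le j\le K-1,\tag{7}$$
belong to $\mathcal F_{K,1}$. The indices for which a given pool is negative form an interval. Each pool therefore distinguishes at most two consecutive pairs, and $m^*\ge(K-1)/2\ge K/4$. This proves the lemma for $k<8$.

Now let $k\ge8$ and suppose that $m\le2^{-9}\min\{n,Kk\}$. Take a depth-first tour of the spanning tree from $o$, and let $\tau$ be the time of first visit, with $\mathcal Y=\mathcal V$. Let $\mathcal W\ni o$ be a connected $K$-set, and let $\mathcal X$ consist of the good vertices outside $\mathcal W$. Lemma 4 gives $|\mathcal X|\ge3n/4-m-K>K$.

Put $b=\lfloor K/k\rfloor\ge K/(2k)$, so that $q(b)\le1+k/4$ by (6). For $v\in\mathcal X$, let $\mathcal S_v$ consist of $o$ and all vertices visited during active windows of length $b$. Each window is a walk, so
$$c(\mathcal S_v)\le2+k/4\le k/2,\qquad|\mathcal S_v|\le b(2+k/4)\le K/2.$$
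The set contains the partners and the parent of $v$, and all its vertices are visited before $v$. Lemma 3 applies. ∎

**Remark 4.** Any matrix produces at most $2m+1$ distinct outcome vectors on the $K$ sets in (7). Thus a randomized scheme that recovers each fixed set with probability $1/2$ needs $m\ge(K-2)/4$, and it always needs $m\ge1$. Bernoulli pooling achieves this guarantee with $\mathcal O(K\log n)$ tests [2], which justifies Remark 1.

*Proof of Theorem 2.* If $\Lambda<2^{36}Kk$, then $\Lambda\le2^{36}\min\{n,Kk\}$ and Lemma 6 suffices. We therefore assume that
$$\Lambda\ge2^{36}Kk,\qquad m\le2^{-45}\Lambda/L,\tag{8}$$
and verify the hypotheses of Lemma 3.

Let $\mathcal U$ attain the maximum in (1). Let $\ell$ be the power of two with $2^{10}\le\Lambda\ell/K^2<2^{11}$, and put
$$r_i=8^i\ell,\qquad b_i=r_i^2/\ell.$$
By (2) and (8), we have $2^{10}\le\ell\le2^{-25}K/k$. Let $h\ge0$ be the largest integer with $r_h\le2^{-8}K/k$. Then
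$$h+1\le L,\qquad b_h\ge2^{-33}\Lambda/k^2.\tag{9}$$

*Step 1: Nested cells.* We use the standard construction of cells from nested nets, as in [17]. Let $\mathcal N_0$ be a maximal $r_0$-separated subset of $\mathcal U$. For $1\le i\le h$, let $\mathcal N_i$ be a maximal $r_i$-separated subset of $\mathcal N_{i-1}$.

Put $\mathcal Y=\mathcal B(\mathcal N_0,\ell)\supseteq\mathcal U$. Give each vertex of $\mathcal Y\setminus\mathcal N_0$ a parent that is one step closer to $\mathcal N_0$. This partitions $\mathcal Y$ into rooted trees of depth less than $\ell$. The root $z_0(u)$ of $u$ is a nearest vertex of $\mathcal N_0$.

For each $z\in\mathcal N_i$ with $i<h$, fix a nearest vertex of $\mathcal N_{i+1}$ and a shortest path to it. We call this path the *level-$i$ link* of $z$. It has at most $8r_i$ vertices. Let $z_{i+1}(u)$ be the end of the level-$i$ link of $z_i(u)$. The *level-$i$ cell* with center $z\in\mathcal N_i$ is $\{u:z_i(u)=z\}$. The cells are nested.

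The level-$i$ cell with center $z$ contains $\mathcal U\cap\mathcal B(z,r_i/4)$. For $i=0$, this holds because $z$ is the unique nearest point of $\mathcal N_0$ to each vertex $u$ of this set. For $i\ge1$, we have $d(u,z_{i-1}(u))<r_0+\cdots+r_{i-1}<r_i/7$. Hence $d(z_{i-1}(u),z)<r_i/2$, and $z_i(u)=z$. Since $r_i/4\in\mathcal R$, every level-$i$ cell has size at least
$$\frac{\Lambda}{K^2}\cdot\frac{r_i^2}{16}\ge64b_i.\tag{10}$$

If $k<8$, replace $\mathcal Y$ by a single level-$h$ cell and keep only its subcells, trees and links. If $k\ge8$, keep everything, so that $|\mathcal Y|\ge|\mathcal U|\ge\Lambda$. In both cases, (8)–(10) give
$$|\mathcal Y|\ge2^{-33}\Lambda\ge8\max\{K,m\}.$$
Let $\mathcal Z$ consist of the retained roots and all vertices on retained links. By (10),
$$|\mathcal Z|\le\sum_{i\ge0}\frac{|\mathcal Y|}{64b_i}\cdot8r_i=\frac{|\mathcal Y|}7.$$

*Step 2: Masking sets.* Order the trees so that those in any one cell are consecutive, and concatenate their depth-first tours. The resulting sequence has length at most $2|\mathcal Y|$. Let $\tau$ be the time of first visit. Each cell occupies an interval of times, so by (10) a window of length $b_i$ meets at most two level-$i$ cells.

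Let $o$ be the center of a retained level-$h$ cell, and let $\mathcal W\ni o$ be a connected $K$-set. Let $\mathcal X$ consist of the good vertices outside $\mathcal Z\cup\mathcal W$, ordered by $\tau$. Lemma 4 gives
$$|\mathcal X|\ge\Big(\frac34-\frac18-\frac17-\frac18\Big)|\mathcal Y|>K.$$

The *route* of $u\in\mathcal Y$ consists of its tree path to $z_0(u)$ and the successive links to $z_h(u)$. A vertex $v\in\mathcal X$ is not a root, so its parent is visited at time $\tau(v)-1$. Let $\mathcal S_v$ be the union of $\{o\}$, the route of this parent, and the routes of all partners of $v$.

Each vertex of $\mathcal S_v$ either lies in $\mathcal Z$ or is visited before $v$, because ancestors are first visited before their descendants. Thus $\mathcal S_v$ contains neither $v$ nor a later element of $\mathcal X$. In particular, it masks $v$.

*Step 3: Size and components.* A window of length $b_0=\ell$ meets at most two trees and visits a connected subtree of each. The paths from its vertices to their roots therefore cover at most $3\ell$ vertices. For each $i<h$, the routes use at most $2q(b_i)$ level-$i$ links. Hence
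$$|\mathcal S_v|\le1+3r_0q(b_0)+16\sum_{i<h}r_iq(b_i)\le20\sum_{i=0}^hr_iq(b_i).$$

Put $\xi=K/(160L)$ and apply the second bound in (6) with $\eta=\xi/r_i$. A gap $g$ is counted at level $i$ only if $r_i<g\ell/\xi$, and these radii sum to at most $(8/7)g\ell/\xi$. Since the gaps sum to at most $8m$,
$$\sum_{i=0}^hr_iq(b_i)\le\frac87r_h+L\xi+\frac{64}7\cdot\frac{m\ell}{\xi}.$$
Using $r_h\le2^{-8}K$ and $m\ell L\le2^{-34}K^2$, we obtain
$$|\mathcal S_v|\le\frac K8+\frac K8+2^{15}\frac{m\ell L}K\le\frac K2.$$

If $k<8$, every route ends at $o$, so $\mathcal S_v$ is connected. If $k\ge8$, the routes end at no more than $2q(b_h)$ centers. By (6), (8) and (9),
$$c(\mathcal S_v)\le1+2q(b_h)\le3+8\sqrt{m/b_h}\le3+k/8\le k/2.$$
By Lemma 3, the matrix is not identifying. ∎

## Appendix B: Proof of Theorem 4

*Part 1.* Put $y_0=\lceil K/\sqrt a\rceil$. Test individually all vertices with $y<y_0$, and also $o$ in the spider. This takes $\mathcal O(K\sqrt a)$ tests.

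For $y_0\le y\le K/k$, the row $\{(x,y):1\le x\le a\}$ is $y$-separated. By Lemma 1, it contains at most $3K/y$ infected vertices. Testing each such row with a disjunct matrix takes
$$\sum_{y\ge y_0}\mathcal O\big((K/y)^2\log K\big)=\mathcal O(K\sqrt a\log K)$$
tests in total.

Group the remaining vertices by the residue of $y$ modulo $\lceil K/k\rceil$. Each group is $(K/k)$-separated and contains at most $3k$ infected vertices. Disjunct matrices for these groups take $\mathcal O(Kk\log K)$ tests. The combined matrix is isolating.

For parts 2 and 3, put $s=\lfloor a/4\rfloor\ge a/8$. It suffices to find a connected set of size at most $K-1$ that contains $(1,0)$ and masks two vertices outside the first leg. Padding this set along the first leg, as in Lemma 3, gives two members of $\mathcal F_{K,1}$ with the same outcomes.

*Part 2.* Permuting the columns uniformly at random does not change the distribution of an exchangeable matrix. By conditioning, we may therefore fix a matrix and assign its columns to the vertices by a uniform bijection.

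Let $v=(s+1,1)$ and $v'=(s+2,1)$. The probability that some pool of size at most two meets $\{v,v'\}$ is at most $4m/n\le4m/(aK)$.

Rank the other $n-2$ vertices so that $(x,y)$ has rank $ys+x$ whenever $x\le s$. A pool of size $w\ge3$ meets $\{v,v'\}$ with probability at most $2w/n$. Given the columns assigned to $v$ and $v'$, at least $w-2$ of its members are placed uniformly among the ranked vertices. Their expected minimum rank is at most $(n-1)/(w-1)\le3n/(2w)$.

Let $A$ be the sum of these minimum ranks over the pools of size at least three that meet $\{v,v'\}$. Then $\mathbb E[A]\le3m$, so
$$\mathbb P(A>sK/4)\le96m/(aK).$$

Suppose that neither exceptional event occurs. Take the vertices $(x,0)$ with $x\le s+2$, together with $o$ in the spider. For each pool meeting $\{v,v'\}$, add the path along a leg to its member of minimum rank. These paths lie in the first $s$ legs and add at most $A/s\le K/4$ vertices. The resulting set is connected, masks $v$ and $v'$, and has size at most $s+3+K/4\le K-1$.

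*Part 3.* Let $\sigma$ be the common column sum in (5), and define
$$f(j)=\nu_je^{-d(o,j)/\varepsilon}=\frac{\sigma}{\sum_i\mu_i\exp\big((d(o,j)-d(c_i,j))/\varepsilon\big)}.$$
A step away from $o$ increases $d(o,j)$ by one and increases $d(c_i,j)$ by at most one. Hence $f$ is non-increasing along each leg. If $c_i$ is not on the leg of $j$, then
$$P_{i,j}=\mu_ie^{-d(c_i,o)/\varepsilon}f(j).\tag{11}$$

Put $t=\lfloor K/8\rfloor\ge K/16$, and renumber the legs so that $f(x,t)$ is non-increasing in $x$. Independently of the matrix, choose $v$ uniformly from the $st$ vertices with $s+2\le x\le2s+1$ and $t\le y<2t$. Then
$$f(x',y')\ge f(v)\qquad\text{for all }x'\le s+1,\ y'\le t.\tag{12}$$

Each pool $i$ has at most one member that is closest to $o$ among its members on the leg of $c_i$. The probability that $v$ is such a member of some pool is at most $m/(st)$. Outside this event, every pool that contains $v$ and has its representative on the leg of $v$ meets that leg strictly between $o$ and $v$.

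Now condition on $v$ and consider a pool $i$ whose representative is not on the leg of $v$. Let $D_i$ be the least $y'\le t$ such that the pool contains some $(x',y')$ with $x'\le s+1$, and put $D_i=t+1$ if there is none. At least $s$ of these legs do not contain $c_i$. By (11), (12) and independence,
$$\mathbb E[D_i]\le\sum_{y'\ge1}(1-P_{i,v})^{sy'}\le\frac1{sP_{i,v}}.$$
Since $D_i$ is independent of $M_{i,v}$, we have $\mathbb E[M_{i,v}D_i]\le1/s$. By Markov's inequality, the sum of $M_{i,v}D_i$ over these pools is at most $t-1$, except with probability at most $m/(st)$.

Apply the same argument to a vertex $v'$ chosen uniformly with $2s+2\le x\le3s+1$ and $t\le y<2t$. With probability at least $1-4m/(st)\ge1-512m/(aK)$, none of the four exceptional events occurs. In that case, take $o$, the vertices $(x,0)$ with $x\le s+1$, the vertices strictly between $o$ and each of $v,v'$, and the paths that realize $D_i$ for the pools containing $v$ or $v'$. This set is connected, masks both vertices, and has size at most
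$$1+(s+1)+2(2t-1)+2(t-1)\le K-2.$$
This completes the proof of Theorem 4. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

[3] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[4] E. Porat and A. Rothschild, "Explicit nonadaptive combinatorial group testing schemes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Peredachi Inf.*, vol. 18, 1982.

[6] J. Li, L. Chai, and H. Zhang, "Graph-aware group testing with locally clustered infections," arXiv:2609.20418, 2026.

[7] I. Lau, J. Scarlett, and Y. Sun, "Model-based and graph-based priors for group testing," arXiv:2205.11838, 2022.

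[8] M. Gonen, M. Langberg, and A. Sprintson, "Group testing on general set-systems," arXiv:2202.04988, 2022.

[9] A. De Bonis, "Group testing in arbitrary hypergraphs and related combinatorial structures," arXiv:2307.09608, 2023.

[10] C. J. Colbourn, "Group testing for consecutive positives," *Ann. Comb.*, vol. 3, 1999.

[11] M. Müller and M. Jimbo, "Consecutive positive detectable matrices and group testing for consecutive positives," *Discrete Math.*, vol. 279, 2004.

[12] P. Nikolopoulos, S. R. Srinivasavaradhan, T. Guo, C. Fragouli, and S. Diggavi, "Community-aware group testing," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[13] T. B. Idalino and L. Moura, "Structure-aware combinatorial group testing: A new method for pandemic screening," arXiv:2202.09264, 2022.

[14] P. Parida and L. Moura, "Cover-free families on graphs," arXiv:2605.12634, 2026.

[15] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, "Graph-constrained group testing," arXiv:1001.1445, 2010.

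[16] D. W. Matula and L. L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, vol. 30, 1983.

[17] M. Christ, "A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral," *Colloq. Math.*, vol. 60/61, 1990.
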